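\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{On the Number of Iterations that Turbo Signal Recovery Needs to Outperform AMP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ma, Yuan and Ping showed that, according to state evolution, $s$ iterations of turbo signal recovery (TSR) with a partial DFT matrix are at least as accurate as $s$ iterations of approximate message passing (AMP) with an IID Gaussian matrix. We determine how many TSR iterations are needed in the worst case over signal priors. At sampling ratio $\delta$ and noise variance $\sigma^2$, it is enough to run $(1-\delta)s+O(\sqrt{s\ell})$ iterations, where $\ell=\log(2+\sigma^{-2})$. Moreover, $(1-\delta)^2/(\delta\sigma^2)+O(\ell)$ iterations outperform AMP however long AMP is run. Neither bound depends on the prior. The factor $1-\delta$ is optimal, and the second bound is optimal up to a power of $\ell$. The bounds hold for the TSR algorithm itself in the large-system limit, with no Gaussian assumption on its messages.
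\end{abstract}

\begin{IEEEkeywords}
Turbo compressed sensing, AMP, partial DFT, state evolution, iteration complexity, MMSE dimension.
\end{IEEEkeywords}

\section{Introduction}
For sensing matrices with independent identically distributed (IID) Gaussian entries, the mean squared error (MSE) of approximate message passing (AMP) follows a scalar recursion called state evolution \cite{DMM,BM}. With the posterior-mean denoiser, AMP is optimal at each iteration in a broad class of first-order methods \cite{CMW}. Turbo signal recovery (TSR) \cite{TCS} is its counterpart for partial discrete Fourier transform (DFT) matrices, and a precursor of orthogonal and vector AMP (OAMP/VAMP) \cite{OAMP,VAMP}.

Ma, Yuan and Ping \cite{MYP} compared the two systems, which they call TSR-DFT and AMP-IID. Assuming that TSR-DFT obeys state evolution, they proved that its MSE is no larger than that of AMP-IID at the same iteration. Let $T(s)$ be the number of TSR-DFT iterations needed to outperform $s$ iterations of AMP-IID. Apart from strictness, their theorem says that $T(s)\le s$.

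The effect of the matrix on the final error has been studied by the replica method \cite{VKC,WW} and through the fixed points of state evolution \cite{MXM}. A gap between the fixed points makes $T(\infty)$ finite for a given prior. It gives no bound over all priors, because both recursions can be arbitrarily slow near a phase transition. We know of no earlier bound, valid for all priors, that improves on $T(s)\le s$.

In this paper we prove that, for every prior,
\begin{equation}\label{eq:summary}
T(s)\le\min\Big\{(1-\delta)s+O\big(\sqrt{s\ell}\big),\ \frac{(1-\delta)^2}{\delta\sigma^2}+O(\ell)\Big\},
\qquad \ell\equiv\log(2+\sigma^{-2}),
\end{equation}
where $\delta$ is the sampling ratio and $\sigma^2$ the noise variance (Theorem~\ref{th:upper}). The second bound includes $s=\infty$, and a bound of the same order holds against OAMP/VAMP with any non-flat spectrum (Corollary~\ref{cor:spec}). We then construct priors showing that the factor $1-\delta$ cannot be lowered and that the order $\sigma^{-2}$ is correct up to logarithms (Theorem~\ref{th:lower}).

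To make the comparison unconditional we also justify state evolution. It is known for Haar singular vectors \cite{VAMP,Tak}, and there are universality results for delocalized real matrices with random signs \cite{DLS,DSL,WZF} or with the all-ones direction removed \cite{GJKP}. Chen \emph{et al.} \cite{Chen} analyze a related complex iteration for signals with uniform phases, under a stronger form of condition \eqref{eq:A} below. We need an unmodified complex matrix and priors without sign symmetry, so the Appendix gives a direct proof.

\section{Problem Description}
We work over $\mathbb K=\mathbb C$ or $\mathbb K=\mathbb R$, and write $p=\dim_{\mathbb R}\mathbb K$. The observation is
\begin{equation}
\bm y=\bm A\bm x+\bm n,
\end{equation}
where $\bm A\in\mathbb K^{M\times N}$ and $\bm n$ is independent white Gaussian noise of variance $\sigma^2>0$. Complex Gaussian variables are circularly symmetric. We let $N\to\infty$ with $\delta_N\equiv M/N\to\delta\in(0,1)$, and put $\kappa=(1-\delta)/\delta$.

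The entries of $\bm x$ are IID copies of a variable $x$ with zero mean and unit variance. Its law is the \emph{prior}. Over $\mathbb R$ nothing more is required. Over $\mathbb C$ we require that $\mathrm jx$ has the same law as $x$, or that $\operatorname{Re}x$ and $\operatorname{Im}x$ are IID. This covers the Bernoulli-Gaussian prior of \cite{MYP}, and is used only in Proposition~\ref{pr:SE}.

The matrix used by TSR is deterministic and satisfies
\begin{equation}\label{eq:A}
\bm A\bm A^{\rm H}=\bm I,\qquad \sum_{i,j}\big|(\bm A^{\rm H}\bm A-\delta\bm I)_{ij}\big|^4=o(N).
\end{equation}
For $M$ rows of the unitary DFT matrix, the projection $\bm A^{\rm H}\bm A$ has diagonal $\delta_N$. Then \eqref{eq:A} holds as soon as its largest off-diagonal entry tends to zero. For uniformly chosen rows, as in \cite{MYP}, this is almost surely true by Hoeffding's inequality, and we condition on the rows. AMP-IID uses a Gaussian matrix of the same size with entries of variance $1/N$, so the two systems receive the same power.

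Logarithms are natural and $\log^+=\max\{\log,0\}$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\delta$ and may change from line to line.

\section{Turbo Signal Recovery}
Let $r=x+\sqrt\tau g$, where $g$ is an independent Gaussian variable over $\mathbb K$ with $\E|g|^2=1$. Denote the posterior mean and variance of $x$ by $\hat x(r,\tau)$ and $V(r,\tau)$. After its intermediate variables are eliminated, Algorithm~1 of \cite{MYP} starts from $\bm x_A^1=\bm 0$, $\hat v_1=1$ and computes, for $t=1,2,\dots$,
\begin{subequations}\label{eq:alg}
\begin{align}
\bm r^t&=\bm x_A^t+\delta_N^{-1}\bm A^{\rm H}(\bm y-\bm A\bm x_A^t),&
\hat\tau_t&=\frac{(1-\delta_N)\hat v_t+\sigma^2}{\delta_N},\\
\hat x_i^t&=\hat x(r_i^t,\hat\tau_t),&
\hat m_t&=\frac1N\sum_iV(r_i^t,\hat\tau_t),\\
\bm x_A^{t+1}&=\frac{\hat\tau_t\hat{\bm x}^t-\hat m_t\bm r^t}{\hat\tau_t-\hat m_t},&
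\hat v_{t+1}&=\frac{\hat\tau_t\hat m_t}{\hat\tau_t-\hat m_t}.
\end{align}
\end{subequations}
The estimate after $t$ iterations is $\hat{\bm x}^t$. As in AMP, an iteration uses one product with $\bm A$ and one with $\bm A^{\rm H}$.

\section{State Evolution Analysis}
We first collect bounds on the minimum MSE (MMSE) that are uniform in the prior. We then state the two recursions and compare their speeds.

\subsection{Uniform MMSE Properties}
Define
\begin{equation}
m(\tau)=\E V(r,\tau),\qquad d(\tau)=\frac{m(\tau)}\tau,\qquad
v(\tau)=\frac{\tau d(\tau)}{1-d(\tau)},\qquad \Lambda(\tau)=\log\frac3{d(\tau)}.
\end{equation}
The following facts are quantitative versions of properties in \cite{GWSV}.

\begin{proposition}\label{pr:mmse}
The function $m$ is smooth on $(0,\infty)$. With an absolute constant $C$,
\begin{subequations}
\begin{gather}
0<d(\tau)\le1/(1+\tau),\label{eq:P1}\\
d(\tau)^2\le m'(\tau)\le8\,d(\tau)\Lambda(\tau),\label{eq:P2}\\
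|(\tau\partial_\tau)^kd(\tau)|\le(Ck^3)^k,\qquad k\ge1.\label{eq:P3}
\end{gather}
\end{subequations}
The last two properties do not need the normalization of $x$.
\end{proposition}
\begin{IEEEproof}
The posterior is equivalent to the prior, so $m>0$. The best linear estimator gives the other half of \eqref{eq:P1}.

Suppose first that $x$ is bounded, and regard it as a vector in $\mathbb R^p$. Observing $r$ is equivalent to observing $\gamma x+B_\gamma$ up to time $\gamma=p/\tau$, where $B$ is a Brownian motion. The posterior obeys the filtering equation ${\rm d}\pi_\gamma(x)=\pi_\gamma(x)\langle x-\hat x_\gamma,{\rm d}\tilde B_\gamma\rangle$, where $\hat x_\gamma$ is its mean and $\tilde B$ is the innovation Brownian motion \cite{LS}. Let $x_1,x_2,\dots$ be conditionally independent samples from $\pi_\gamma$. For a polynomial $Q=Q(x_1,\dots,x_n)$, It\^o's product rule gives
\begin{equation}\label{eq:ito}
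\partial_\gamma\E Q=\sum_{1\le i<j\le n}\E\big[Q\,\langle x_i-x_{n+1},\,x_j-x_{n+2}\rangle\big].
\end{equation}

Take $Q=|x_1-x_2|^2/2$. This yields $m'=p\tau^{-2}\E\tr\Sigma^2$, where $\Sigma$ is the posterior covariance. Put $Y=V/\tau=\tr\Sigma/\tau$. Then $\E Y=d$ and $\E Y^2\le m'\le2\E Y^2$. Since $Y\le\E[|g|^2\mid r]$ and $ye^{y/4}$ is increasing and convex on $[0,\infty)$,
\[
\E[Ye^{Y/4}]\le\E[|g|^2e^{|g|^2/4}]\le3 .
\]
Jensen's inequality under the probability measure with density $Y/d$ gives $\exp(\E Y^2/(4d))\le3/d$. This proves \eqref{eq:P2}.

Call $\gamma^j\E Q$ a term of order $j$ if $Q$ is a product of $j$ inner products of differences of $x_1,\dots,x_{2j}$. Thus $2pd$ is a term of order one. By \eqref{eq:ito}, the operator $\gamma\partial_\gamma=-\tau\partial_\tau$ turns a term of order $j$ into a sum of $j+\binom{2j}2=2j^2$ terms of order at most $j+1$. After $k$ derivatives there are at most $(2k^2)^k$ terms, of order at most $k+1$. Each $r-x_i$ has the law of $\sqrt\tau g$. By H\"older's inequality, a term of order $j$ has modulus at most $(4p)^j\E|g|^{2j}\le(Cj)^j$. This proves \eqref{eq:P3}.

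For a general prior, condition on $|x|\le R$ and let $R\to\infty$. The corresponding MMSE $m_R$ converges pointwise to $m$. Indeed, Fatou's lemma gives $m\le\liminf m_R$, and revealing the event gives $m\ge\Pr(|x|\le R)\,m_R$. By \eqref{eq:P3} and the Arzel\`a--Ascoli theorem, all derivatives converge as well.
\end{IEEEproof}

In particular, $m$ is strictly increasing and $v\le1$. We also have $\tau v'/v=(m'-d^2)/(d(1-d))$ and $\tau\Lambda'=1-m'/d$. Hence
\begin{equation}\label{eq:cons}
0\le\frac{\tau v'}{v}\le\frac{8\Lambda}{1-d},\qquad
\tau^8\Lambda(\tau)\text{ is non-decreasing},\qquad |m''(\tau)|\le\frac C\tau .
\end{equation}

\subsection{State Evolution of TSR-DFT and AMP-IID}
The recursions compared in \cite{MYP} are
\begin{align}
\text{TSR-DFT:}\quad&\tau_1=\kappa+\sigma^2/\delta,&\tau_{t+1}&=\kappa v(\tau_t)+\sigma^2/\delta,\label{eq:TSR}\\
\text{AMP-IID:}\quad&\bar\tau_1=(1+\sigma^2)/\delta,&\bar\tau_{s+1}&=(m(\bar\tau_s)+\sigma^2)/\delta.\label{eq:AMP}
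\end{align}
As there, the benchmark for $s$ iterations of AMP-IID is its state evolution value $m(\bar\tau_s)$; see \cite{BM}. For TSR we prove the following in the Appendix.

\begin{proposition}\label{pr:SE}
Under the assumptions of Section II, for every fixed $t$, algorithm \eqref{eq:alg} satisfies $N^{-1}\|\hat{\bm x}^t-\bm x\|^2\to m(\tau_t)$ in probability.
\end{proposition}

Both update maps are non-decreasing, and the AMP map is strictly increasing. Since $v\le1$ and $m<1$, the sequence $\tau_t$ is non-increasing and $\bar\tau_s$ decreases strictly to a fixed point $\bar\tau_\infty>\sigma^2/\delta$. For $s\in\{1,2,\dots,\infty\}$ define
\begin{equation}
T(s)=\min\{t:m(\tau_t)<m(\bar\tau_s)\}=\min\{t:\tau_t<\bar\tau_s\}.
\end{equation}
Clearly $T(s)\le T(\infty)$.

\subsection{Crossing Time of the TSR-DFT Recursion}
In the variable $w=\delta\tau/\sigma^2-1$, recursion \eqref{eq:TSR} becomes
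\begin{equation}\label{eq:Psi}
w_1=\frac{1-\delta}{\sigma^2},\qquad
w_{t+1}=\Psi(w_t),\qquad\Psi(w)=\frac{(1-\delta)v}{\sigma^2}=\kappa(1+w)\frac d{1-d}.
\end{equation}
Here $v$ and $d$ are evaluated at the corresponding $\tau$. The next bound does not depend on the level $w_*$ to be crossed. This matters because the limiting MSE of AMP can be arbitrarily small as the prior varies.

\begin{proposition}\label{pr:cross}
Let $w_*>0$ and $\alpha,\beta\in(0,1]$. Suppose that
\begin{equation}\label{eq:drift}
\Psi(w)\le w-\frac{\alpha w}{1+\beta w}\qquad\text{for all }w\ge w_*.
\end{equation}
Put $\omega=\alpha^2\delta(1-\delta)/100$. The orbit of $\Psi$ from any $w_1>0$ satisfies $w_{k+3}<w_*$ for
\[
k=\big\lceil\big(\beta w_1+\log^+(w_1/\omega)\big)/\alpha\big\rceil .
\]
\end{proposition}
\begin{IEEEproof}
By monotonicity, an orbit that is below $w_*$ stays there. We may therefore assume that $w_1,\dots,w_{k+2}\ge w_*$. The function $\Phi(w)=\beta w+\log w$ is concave, so \eqref{eq:drift} gives
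\[
\Phi(w_t)-\Phi(w_{t+1})\ge\Phi'(w_t)(w_t-w_{t+1})\ge\alpha,\qquad t\le k.
\]
It follows that $w_*\le w_{k+2}\le w_{k+1}\le\omega\le1/400$.

On $[w_*,\omega]$, the inequality $\Psi(w)\le w$ implies $d\le\omega/\kappa=(\alpha\delta)^2/100\le0.01$. Let $d_0$ and $\Lambda_0$ be the values of $d$ and $\Lambda$ at $w_{k+1}$. By \eqref{eq:cons}, $\Lambda\le(1+\omega)^8\Lambda_0$ on $[w_*,w_{k+1}]$. Between $w_*$ and $w_{k+2}$, the variable $\log\tau$ changes by at most
\[
w_{k+2}\le\kappa(1+\omega)d_0/0.99 .
\]
Integrate the first bound in \eqref{eq:cons} over this interval. Since $d\log(3/d)$ increases on $(0,1]$,
\[
\log\frac{\Psi(w_{k+2})}{\Psi(w_*)}
\le\frac{8(1+\omega)^9}{0.99^2}\,\kappa d_0\log\frac3{d_0}
\le8.4\,\omega\log\frac{300}{(\alpha\delta)^2}\le\frac\alpha2 .
\]
The last step uses $y\log(300/y^2)\le\log300<5.71$ for $y=\alpha\delta\le1$. On the other hand, \eqref{eq:drift} gives $\Psi(w_*)\le e^{-0.99\alpha}w_*$. Thus $w_{k+3}=\Psi(w_{k+2})<w_*$.
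\end{IEEEproof}

\subsection{Comparison of TSR-DFT and AMP-IID}
Let $a(\tau)$ and $b(\tau)$ be the amounts by which one step of \eqref{eq:AMP} and one step of \eqref{eq:TSR}, respectively, decrease $\tau$. Direct calculation gives
\begin{equation}\label{eq:steps}
a=\tau-\frac{m+\sigma^2}\delta,\qquad b=\frac{a+d\sigma^2/\delta}{1-d}.
\end{equation}
We have $a(\bar\tau_\infty)=0$ and $a>0$ on $(\bar\tau_\infty,\infty)$. Indeed, the AMP map sends $(\bar\tau_{s+1},\bar\tau_s]$ into $(0,\bar\tau_{s+1}]$, and all its values are below $\bar\tau_1$.

Formula \eqref{eq:steps} explains both parts of \eqref{eq:summary}. Where AMP is slow and the noise is weak, $d$ is close to $\delta$, so TSR moves about $1/(1-\delta)$ times as far. The noise term keeps TSR moving even where AMP almost stops.

\begin{theorem}\label{th:upper}
For every prior, every $\delta\in(0,1)$ and every $\sigma^2>0$,
\begin{equation}\label{eq:Tinf}
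T(\infty)\le3+\left\lceil\frac{(1-\delta)^2}{\delta\sigma^2}+\frac1\delta\log^+\frac{100}{\delta^3\sigma^2}\right\rceil .
\end{equation}
For every finite $s$, with $C$ depending only on $\delta$,
\begin{equation}\label{eq:Ts}
T(s)\le\min\big\{s,\ (1-\delta)s+C\sqrt{s\ell}\,\big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $w_*>0$ correspond to $\bar\tau_\infty$. For $w\ge w_*$, the inequality $a\ge0$ reads $d\le\delta w/(1+w)$. Substitution in \eqref{eq:Psi} gives \eqref{eq:drift} with $\alpha=\delta$ and $\beta=1-\delta$. Proposition~\ref{pr:cross} now gives \eqref{eq:Tinf}.

Next, $\tau_1<\bar\tau_1$, and $b>a$ on $[\bar\tau_\infty,\infty)$. Induction and monotonicity give $\tau_s<\bar\tau_s$, that is, $T(s)\le s$.

For the remaining bound we measure progress in units of AMP iterations. Let $S$ be the decreasing piecewise linear function on $(\bar\tau_\infty,\bar\tau_1]$ with nodes $S(\bar\tau_j)=j$. The indices $i$ for which $\tau_{i+1}\ge\bar\tau_s$ and $w_i\ge1$ form a set $\{1,\dots,n\}$ with $0\le n<s$. Either $\tau_{n+2}<\bar\tau_s$, or $w_{n+1}<1$ and we can apply Proposition~\ref{pr:cross} starting from $w_{n+1}$. In both cases
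\begin{equation}\label{eq:Tn}
T(s)\le n+C .
\end{equation}
We claim that, for $1\le i\le n$,
\begin{equation}\label{eq:adv}
S(\tau_{i+1})-S(\tau_i)\ge\frac1{1-\delta}-C\eps_i,\qquad
\eps_i\equiv\sqrt{\frac{a(\tau_i)}{\tau_i}}+\frac{a(\tau_i)}{\tau_i-\bar\tau_\infty}.
\end{equation}
The left side is non-negative, so it suffices to treat $\eps_i$ below a small constant depending on $\delta$. Write $\tau,a,b,\eps$ for the values at step $i$.

First we bound the TSR step from below. Put $y=a/\tau\le\eps^2$ and $\nu=\sigma^2/(\delta\tau)\le1/2$. Then $d=\delta(1-y-\nu)$, and
\[
\frac b\tau=\frac{y+\nu d}{(1-\delta+\delta y)+\nu\delta}
\ge\min\Big\{\frac y{1-\delta+\delta y},\,\frac d\delta\Big\}.
\]
For small $\eps$ we have $d/\delta\ge1/4$, and the first entry is the minimum. Hence $b\ge b_0\equiv a/(1-\delta+\eps)$.

Next we bound the nearby AMP steps from above, by the argument behind Glaeser's inequality for non-negative functions. The number $h=a/\eps$ is at most $\min\{\tau-\bar\tau_\infty,\eps\tau\}$, so $a(\tau\pm h)\ge0$. Taylor's formula and the last bound in \eqref{eq:cons} give $|a'(\tau)|\le a/h+Ch/\tau\le C\eps$. A second use of Taylor's formula gives
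\begin{equation}\label{eq:near}
a(\tau')\le(1+C\eps)a\qquad\text{for }|\tau'-\tau|\le2a/(1-\delta).
\end{equation}
In particular, the AMP map sends $\tau+2a$ to a value at least $\tau$. If an interval $[\bar\tau_{j+1},\bar\tau_j]$ meets $(\tau-b_0,\tau)$, it follows that $\tau-b_0<\bar\tau_j<\tau+2a$. By \eqref{eq:near}, its length $a(\bar\tau_j)$ is at most $(1+C\eps)a$. Therefore
\[
S(\tau-b)-S(\tau)\ge\frac{b_0}{(1+C\eps)a},
\]
which proves \eqref{eq:adv}.

It remains to sum the errors when $n\ge1$. We use $a(\tau_i)\le\tau_i-\tau_{i+1}$ and $1-y\le\log(1/y)$. First, $\sum_{i\le n}a(\tau_i)/\tau_i\le\log(\tau_1/\tau_{n+1})\le\ell$. Second, \eqref{eq:drift} and $w_n\ge1$ give $\tau_n-\bar\tau_\infty\ge\tau_n-\tau_{n+1}\ge\sigma^2/2$. Bounding the last summand by one, we obtain
\[
\sum_{i\le n}\frac{a(\tau_i)}{\tau_i-\bar\tau_\infty}
\le1+\log\frac{\tau_1-\bar\tau_\infty}{\tau_n-\bar\tau_\infty}
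\le1+\log\frac2{\delta\sigma^2}\le C\ell .
\]
Sum \eqref{eq:adv} and use the Cauchy--Schwarz inequality. Since $S(\tau_{n+1})\le s$,
\[
s\ge n/(1-\delta)-C\sqrt{n\ell}-C\ell .
\]
Together with \eqref{eq:Tn} and $n<s$, this proves \eqref{eq:Ts} for $s\ge\ell$. For $s<\ell$ we have $T(s)\le s\le\sqrt{s\ell}$.
\end{IEEEproof}

Whenever $m(\bar\tau_\infty)$ is the asymptotic MMSE of the Gaussian system (see \cite{RP}), the number of TSR iterations in \eqref{eq:Tinf} outperforms every estimator for that system.

\subsection{Comparison with Other Spectra}
Consider a right-unitarily invariant matrix whose $M$ squared singular values have the limiting law of a variable $\lambda>0$ with $\E\lambda=1$. The state evolution of OAMP/VAMP \cite{OAMP,VAMP,Tak} is
\[
\tilde\tau_1=\phi(1),\qquad\tilde\tau_{s+1}=\phi(v(\tilde\tau_s)),\qquad
\phi(v)=\Big(\delta\,\E\frac\lambda{\lambda v+\sigma^2}\Big)^{-1}-v .
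\]

\begin{corollary}\label{cor:spec}
If $\lambda$ is not constant, then $m(\tau_t)<\inf_sm(\tilde\tau_s)$ for every prior and every $t\ge C(1+\sigma^{-2})$. Here $C$ depends only on $\delta$ and the law of $\lambda$.
\end{corollary}
\begin{IEEEproof}
In the variable $w$, the OAMP map is $\Psi+\Gamma(\Psi/(1-\delta))$, where
\[
\Gamma(y)=\big(\E[(y+1/\lambda)^{-1}]\big)^{-1}-y-1 .
\]
The harmonic mean is concave, so $\Gamma$ is concave. Also $\Gamma(0)=0$, and $\Gamma(y)>0$ for $y>0$ by Jensen's inequality in $\lambda$. Hence $\Gamma$ is non-decreasing and $\Gamma(y)\ge\Gamma(1)\min\{1,y\}$. As for AMP, the orbit is non-increasing with a limit $w_*>0$, and the map is at most $w$ for $w\ge w_*$. For these $w$ we get $w\ge\Psi+\Gamma(1)\min\{1,\Psi\}$. This implies \eqref{eq:drift} with $\alpha=\Gamma(1)/(1+\Gamma(1))$ and $\beta=1$. Apply Proposition~\ref{pr:cross}.
\end{IEEEproof}

\section{Worst-Case Examples}
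By \eqref{eq:steps}, both algorithms are slow when $d$ stays just below $\delta$. We need a prior for which this holds very accurately over a long range, and for which $d<\delta$ elsewhere, so that AMP is not stopped. Wu and Verd\'u \cite{WV} showed that for a Cantor law $d$ oscillates around the information dimension, asymptotically periodically in $\log\tau$. We cancel the oscillation by mixing rescaled Cantor laws. We place them so sparsely that $d$ is small at coarse scales.

\begin{proposition}\label{pr:flat}
There is $B_0=B_0(\delta)$ such that, for every sufficiently small $\eps>0$, some bounded prior satisfies
\[
d(\tau)\le\delta-\eps+\eps^2\ \text{ for all }\tau>0,\qquad
d(\tau)\ge\delta-\eps-\eps^2\ \text{ for }\tau\le(\log(1/\eps))^{-B_0}.
\]
\end{proposition}
\begin{IEEEproof}
It suffices to treat $\mathbb K=\mathbb R$, since $(x_1+\mathrm jx_2)/\sqrt2$ with IID parts has the same function $d$ as $x_1$. Write $d_X$ for this function when the input is $X$, and $d_{X|L}$ when $L$ is also observed.

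Suppose that $X$ lies in one of finitely many intervals of length at most one, at mutual distances at least $H$. If $L$ labels the interval, then
\begin{equation}\label{eq:genie}
0\le d_X(\tau)-d_{X|L}(\tau)\le C(1+1/\tau)\,e^{-H^2/(16\tau)}.
\end{equation}
To see this, choose the interval nearest to the observation and use the posterior mean for that interval. The choice is correct if $\sqrt\tau|g|<H/2$, and the error never exceeds $2\sqrt\tau|g|+1$. The Cauchy--Schwarz inequality then gives \eqref{eq:genie}.

\emph{1) One Cantor law.} Let $\rho=2^{-1/(\delta-\eps)}$. For $\eps\le\delta/2$ it lies in a compact subset of $(0,1/2)$. Let $U=\sum_{l\ge1}\rho^lU_l\in[0,1)$, with independent uniform bits $U_l$, and put $f(\theta)=d_U(\rho^{2\theta})$. Self-similarity gives $d_{U|U_1}(\tau)=d_U(\tau/\rho^2)$. By \eqref{eq:genie}, $f(\theta+l)$ increases with the integer $l$ to a $1$-periodic function $\Pi(\theta)$, and
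\begin{equation}\label{eq:Pi}
f\le\Pi\ \text{ on }\mathbb R,\qquad\Pi(\theta)-f(\theta)\le C\exp(-c\rho^{-2\theta})\ \text{ for }\theta\ge0 .
\end{equation}
The mutual information $I(\tau)=I(U;U+\sqrt\tau g)$ satisfies $\tau I'(\tau)=-d_U(\tau)/2$ \cite{GSV}. By the chain rule, $I(\tau)-I(\tau/\rho^2)=I(U_1;U+\sqrt\tau g)$, which tends to $\log2$ as $\tau\to0$. So $\Pi$ has mean $\log2/\log(1/\rho)=\delta-\eps$.

By \eqref{eq:P3} and the Arzel\`a--Ascoli theorem, $|\Pi^{(k)}|\le(Ck^3)^k$. The Fourier coefficient of $\Pi$ at $l\ne0$ thus has modulus at most $(Ck^3/|l|)^k$. Averaging over $K$ equally spaced shifts keeps only the frequencies divisible by $K$. Taking $k$ to be a small multiple of $K^{1/3}$, we find
\begin{equation}\label{eq:quad}
\sup_\theta\Big|\frac1K\sum_{j=0}^{K-1}\Pi(\theta-j/K)-(\delta-\eps)\Big|\le Ce^{-cK^{1/3}}.
\end{equation}

\emph{2) The mixture.} Fix integers $n\ge2$ and $J\ge1$, and put $K=n^J$. Let $j_0,\dots,j_{J-1}$ be uniform on $\{0,\dots,n-1\}$, independent of each other and of $U$. Define
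\[
L=2^J\sum_{l=0}^{J-1}2^{nl+j_l},\qquad j(L)=\sum_{l=0}^{J-1}j_ln^l,\qquad X=L+\rho^{j(L)/K}U .
\]
Then $0\le X\le K^{n+1}$, and \eqref{eq:genie} holds with $H=2^J-1$. Since $j(L)$ is uniform on $\{0,\dots,K-1\}$,
\begin{equation}\label{eq:mix}
d_{X|L}(\rho^{2\theta})=\frac1K\sum_{j=0}^{K-1}f(\theta-j/K).
\end{equation}

\emph{3) Coarse scales.} Fix an integer $k\ge2$ and let $\tau\ge4^k$. Choose $i\ge k$ with $2^i\le\sqrt\tau<2^{i+1}$. Estimate $X$ by rounding the observation to the nearest multiple of $2^{i+k}$. The error is always at most $\sqrt\tau(|g|+2^k)$.

Each binary digit of $L$ equals one with probability at most $1/n$. So, with probability at least $1-2k/n$, the digits in positions $i-k,\dots,i+k-1$ vanish. In that case $X$ exceeds a multiple of $2^{i+k}$ by less than $2^{i-k}$. If also $|g|\le2^{k-3}$, rounding returns that multiple. Hence
\[
d_X(\tau)\le4^{-k}+\E\Big[(|g|+2^k)^2\Big(\bm 1\{|g|>2^{k-3}\}+\frac{2k}n\Big)\Big].
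\]
Choose $k$ and then $n$, depending only on $\delta$, so that the right side is at most $\delta/2$.

\emph{4) Fine scales and normalization.} By \eqref{eq:genie}--\eqref{eq:mix}, for large $J$ we have $d_X\le\delta-\eps+\Delta$ on $(0,4^k]$ and $d_X\ge\delta-\eps-\Delta$ on $(0,1/K]$, where
\[
\Delta=Ce^{-cK^{1/3}}+Ce^{-c4^J}.
\]
We can achieve $\Delta\le\eps^2$ with $J=O(\log\log(1/\eps))$. Then $K\operatorname{var}X\le K^{2n+3}\le(\log(1/\eps))^{B_0}$ for a suitable $B_0$. The standardized version of $X$ has $d(\tau)=d_X(\tau\operatorname{var}X)$, and so has the required properties.
\end{IEEEproof}

\begin{theorem}\label{th:lower}
Let $0<\xi<1-\delta$ and $B=(B_0+1)/\xi$. For every $s\ge s_0(\delta,\xi)$ there is a bounded prior such that
\[
T(s)>(1-\delta-\xi)s\qquad\text{whenever}\qquad0<\sigma^2\le\frac1{s(\log s)^B}.
\]
\end{theorem}
\begin{IEEEproof}
Use Proposition~\ref{pr:flat} with $\eps=\delta B(\log\log s)/s$, and note that $s\eps^2\to0$. The upper bound on $d$ gives $\bar\tau_{j+1}\le(1-(\eps-\eps^2)/\delta)\bar\tau_j+\sigma^2/\delta$. For large $s$, therefore,
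\[
\bar\tau_s\le\bar\tau_1e^{-(s-1)(\eps-\eps^2)/\delta}+\frac{\sigma^2}{\eps-\eps^2}\le C(\log s)^{-B}.
\]
The lower bound $d\ge d_-\equiv\delta-\eps-\eps^2$ holds for $\tau\le(\log s)^{-B_0}$. On that range the TSR map is at least $q\tau$, where
\[
q=\frac{\kappa d_-}{1-d_-}<1,\qquad\log\frac1q=\frac\eps{\delta(1-\delta)}+O(\eps^2).
\]
Since $\tau_1\ge\kappa\ge(\log s)^{-B_0}$, monotonicity gives $\tau_t\ge q^{t-1}(\log s)^{-B_0}$ for all $t$. For $t\le(1-\delta-\xi)s$ this yields
\[
\tau_t\ge c(\log s)^{-B_0-B(1-\xi)}=c(\log s)^{1-B},
\]
which exceeds $\bar\tau_s$ when $s$ is large.
\end{IEEEproof}

\begin{corollary}\label{cor:sharp}
Let $T^*(s)$ be the supremum of $T(s)$ over all priors. Fix $\delta$ and let $\sigma\to0$. If $s/\ell\to\infty$ and $s\le\sigma^{-2+\zeta}$ for some fixed $\zeta>0$, then $T^*(s)/s\to1-\delta$. Moreover, for small $\sigma$,
\[
c\,\sigma^{-2}\ell^{-C}\le T^*(\infty)\le C\sigma^{-2}.
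\]
\end{corollary}
\begin{IEEEproof}
The upper bounds follow from Theorem~\ref{th:upper}. For the first lower bound, Theorem~\ref{th:lower} eventually applies with every fixed $\xi$. For the second, take $\xi=(1-\delta)/2$ and $s=\lfloor\sigma^{-2}\ell^{-B}\rfloor$, and use $T(\infty)\ge T(s)$.
\end{IEEEproof}

\section{Conclusions}
For every prior, TSR-DFT outperforms a long run of AMP-IID with at most about a fraction $1-\delta$ of the iterations. It never needs more than a number fixed by $\delta$ and $\sigma^2$. The fraction is optimal, and the fixed number is optimal up to logarithmic factors. These are worst-case statements, taken after $N\to\infty$, and a particular prior may need far fewer iterations. We have not determined the exact logarithmic factor in $T^*(\infty)$ or the best error term in \eqref{eq:Ts}.

\appendix[Proof of Proposition~\ref{pr:SE}]
Constants may now depend on anything except $N$. We identify $\mathbb K$ with $\mathbb R^p$. The reduction to a divergence-free iteration follows \cite{OAMP,DSL}. The normal approximation follows Chatterjee's form of Stein's method \cite{Cha}.

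\subsection{Reduction}
Since $\bm A\bm A^{\rm H}=\bm I$, we may write $\bm n=\bm A\bm n'$ with $\bm n'$ white Gaussian of variance $\sigma^2$. Realize $(x_i,n_i')$ as a fixed measurable function of a standard Gaussian vector $G_i$, with $G_1,\dots,G_N$ independent. Put
\[
W=\bm I-\delta_N^{-1}\bm A^{\rm H}\bm A,\qquad u^t=\bm x_A^t-\bm x-\bm n',\qquad z^t=Wu^t .
\]
Then $\bm r^t=\bm x+\bm n'+z^t$. Also $W^2=\kappa_NI+(1-\kappa_N)W$, where $\kappa_N=1/\delta_N-1$.

Let $v_1=1$, $v_{t+1}=v(\tau_t)$ and $c_t=(v_t+\sigma^2)/p$. Let $Z_t\sim\mathcal N(0,\kappa c_tI_p)$ be independent of $G_1$, and drop the index $1$ from $x_1,n_1'$. The variable $h=n'+Z_t$ has total variance $\tau_t$. Replace $(\hat\tau_t,\hat m_t)$ in \eqref{eq:alg} by $(\tau_t,m(\tau_t))$. The iteration then has the form
\begin{equation}\label{eq:iter}
u_i^1=\varphi_1(G_i),\qquad z^t=Wu^t,\qquad u_i^{t+1}=\varphi_{t+1}(z_i^t,G_i).
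\end{equation}
Here $\varphi_1=-x-n'$ and $\varphi_{t+1}(Z_t,G_1)=q-n'$, with
\[
q=\frac{e-dh}{1-d},\qquad e=\hat x(x+h,\tau_t)-x,\qquad d=d(\tau_t).
\]
The error $e$ is orthogonal to functions of $x+h$. Hence $\E e\bar h=m(\tau_t)$, which gives $\E q\bar h=0$ and $\E|q|^2=v_{t+1}$. Over $\mathbb C$, the assumption on the prior gives $\E x^2=0$ and $\E eh=\E e^2=0$, so $\E qh=\E q^2=0$. The conditional means of $n'$ and $Z_t$ given $(x,h)$ are multiples of $h$. So $q$ is uncorrelated with each of them as a real vector. We conclude that, for $t\ge1$,
\begin{equation}\label{eq:mom}
\E\varphi_t=0,\qquad\E\varphi_t\varphi_t^{\rm T}=c_tI_p,\qquad\E\varphi_{t+1}Z_t^{\rm T}=0 .
\end{equation}
Call an iteration \eqref{eq:iter} \emph{smooth} if its functions satisfy \eqref{eq:mom} and have bounded continuous first and second derivatives. We treat smooth iterations first.

\subsection{Diffuse Matrices}
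Let $G,G'$ be independent standard Gaussian vectors and $G^\varrho=\varrho G+\sqrt{1-\varrho^2}\,G'$. For Lipschitz functions of $G$ we use the Gaussian Poincar\'e inequalities $\E|F-\E F|^k\le C\,\E|\nabla F|^k$, $k=2,4$, and the covariance identity
\begin{equation}\label{eq:cov}
\Cov(F,H)=\int_0^1\E\big[J_F(G)J_H(G^\varrho)^{\rm T}\big]\,{\rm d}\varrho ,
\end{equation}
where $J_F$ is the Jacobian; see \cite{NP}. For scalar $F$ put $\Theta_\varrho=\langle\nabla F(G),\nabla F(G^\varrho)\rangle$. Applying \eqref{eq:cov} to $e^{\mathrm j\theta F}$ and $F$ gives an approximate differential equation for the characteristic function. It shows that, for a sequence of such $F$,
\begin{equation}\label{eq:stein}
\E F\to0,\quad\operatorname{var}F\to\varsigma^2,\quad\int_0^1\E|\Theta_\varrho-\E\Theta_\varrho|\,{\rm d}\varrho\to0
\quad\Longrightarrow\quad F\to\mathcal N(0,\varsigma^2)\text{ in law}.
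\end{equation}

All matrices below are $N\times N$ arrays of real blocks of fixed size, with operator norm at most $C$. We write $|X_{ij}|$ for the Frobenius norm of a block, so each row or column sum of $|X_{ij}|^2$ is at most $C$. We use three definitions.
\begin{itemize}
\item $X$ is \emph{diffuse} if $\sum_{i,j}\E|X_{ij}|^4=o(N)$.
\item $D$ is \emph{local} if it is block diagonal and is a $C$-Lipschitz function, in Frobenius norm, of the underlying Gaussian vector.
\item A local $D$ is \emph{centered} if $\|\E D\|_{\rm F}^2=o(N)$.
\end{itemize}
A diffuse $X$ has $\sum_i\E|X_{ii}|=o(N)$. A deterministic $X$ with $\|X\|_{\rm F}^2=o(N)$ is diffuse. By \eqref{eq:A}, both $W$ and $WW^{\rm T}-\kappa I$ are diffuse.

\begin{lemma}\label{le:fluct}
Let $X$ be a product of a fixed number of deterministic and local matrices. Suppose that at each local factor, written $X=LDR$, either $L$ or $R$ is diffuse. Then $X-\E X$ is diffuse, and $\E\tr(D_0X)=o(N)$ for every centered local $D_0$.
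\end{lemma}
\begin{IEEEproof}
The factor $D$ contributes at most $C(\sum_l|L_{il}|^2|R_{lj}|^2)^{1/2}$ to the gradient norm of an entry of $X_{ij}$. By the Cauchy--Schwarz inequality,
\[
\sum_{i,j}\Big(\sum_l|L_{il}|^2|R_{lj}|^2\Big)^2\le C\sum_{i,j,l}|L_{il}|^4|R_{lj}|^2\le C\sum_{i,l}|L_{il}|^4 .
\]
The same bound holds with $R$ in place of $L$ on the right. The Poincar\'e inequality with $k=4$ gives the first claim. The second follows from $\E\tr(D_0X)=\E\tr(D_0(X-\E X))+\tr(\E D_0\,\E X)$.
\end{IEEEproof}

\begin{lemma}\label{le:word}
If $B_0,\dots,B_k$ are deterministic and diffuse, and $D_1,\dots,D_k$ are centered local matrices, then $X=B_0D_1B_1\cdots D_kB_k$ is diffuse.
\end{lemma}
\begin{IEEEproof}
Use induction on $k$, the case $k=0$ being trivial. The product to the left of each $D_l$ is diffuse, so $X-\E X$ is diffuse by Lemma~\ref{le:fluct}. Next,
\[
\|\E X\|_{\rm F}^2=\E\tr(D_1Q),\qquad Q=B_1D_2\cdots D_kB_k(\E X)^{\rm T}B_0 .
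\]
By induction, Lemma~\ref{le:fluct} applies to $Q$ too. Thus $\|\E X\|_{\rm F}^2=o(N)$.
\end{IEEEproof}

A \emph{chain} is a sum of a fixed number of matrices $XH$, with $X$ as in Lemma~\ref{le:word} and $H$ local. Chains are diffuse. If $J$ and $J'$ are chains, Lemma~\ref{le:fluct} applies to each term of $J(G)J'(G^\varrho)^{\rm T}$, uniformly in $\varrho$. Indeed, a local factor of $J$ has a diffuse product on its left, and one of $J'^{\rm T}$ has a diffuse product on its right.

\subsection{Smooth Iterations}
We prove the following for $u=u^t$ by induction on $t$.
\begin{itemize}
\item[(i)] $J_u=H+DJ$, where $H$ is local, $D$ is centered local and $J$ is a chain.
\item[(ii)] $\|\E u\|^2=o(N)$ and $\|\Cov(u)-c_tI\|_{\rm F}^2=o(N)$.
\end{itemize}
Both hold at $t=1$, with $D=0$. Assume them at $t$, and let $z=Wu$.

The Jacobian $J_z=WH+WDJ$ is a chain, and $\|\E z\|^2=o(N)$. Put $K_\varrho=J_z(G)J_z(G^\varrho)^{\rm T}$. The three matrices
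\[
J_z,\qquad\Cov(z)-\kappa c_tI,\qquad K_\varrho-\E K_\varrho
\]
are diffuse. By Markov's inequality there is a set $\mathcal I$ of $N-o(N)$ indices with the following property. Uniformly for $i\in\mathcal I$, the mean $\E z_i$ tends to zero, and so do the sums of fourth moments over row $i$ of these matrices, integrated over $\varrho$.

Take distinct $i,j\in\mathcal I$ and a fixed linear functional $F$ of $(z_i,G_i,z_j,G_j)$. Up to a constant, $\Theta_\varrho$ is a fixed linear combination of entries of $K_\varrho$, $J_z(G)$ and $J_z(G^\varrho)$ with block indices in $\{i,j\}$. Also $\Cov(z,G)=\E J_z$. So \eqref{eq:stein} applies along every sequence of such pairs. It shows that $(z_i,G_i)$ and $(z_j,G_j)$ converge jointly to independent copies of $(Z_t,G_1)$, together with their second moments.

Now let $u^+=u^{t+1}$. Its Jacobian is $H^++D^+J_z$, where the blocks of the local matrices $H^+$ and $D^+$ are the partial derivatives of $\varphi_{t+1}$ at $(z_i,G_i)$. Gaussian integration by parts and \eqref{eq:mom} give $\E\,\partial_z\varphi_{t+1}(Z_t,G_1)=0$. Hence $D^+$ is centered, which proves (i).

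We have $\E u_i^+\to0$ uniformly on $\mathcal I$, and $|\E u_i^+|\le C(1+|\E z_i|)$ for every $i$. So $\|\E u^+\|^2=o(N)$. The matrix $\Cov(u^+)$ has bounded operator norm by the Poincar\'e inequality. Uniformly on $\mathcal I\times\mathcal I$, its diagonal blocks tend to $c_{t+1}I_p$ and its other blocks tend to zero. Its off-diagonal part $B$ is therefore diffuse. It follows that the Jacobian $J'=BH^++BD^+J_z$ of $Bu^+$ is a chain. By \eqref{eq:cov},
\[
\|B\|_{\rm F}^2=\tr\Cov(u^+,Bu^+)
=\int_0^1\E\tr\big[H^+J'(G^\varrho)^{\rm T}+D^+J_zJ'(G^\varrho)^{\rm T}\big]\,{\rm d}\varrho .
\]
The first term is $o(N)$ because $J'$ is diffuse, and the second is $o(N)$ by Lemma~\ref{le:fluct}. This proves (ii).

The indices outside $\mathcal I$ contribute $o(N)$ to $\E\|z\|^2$. By the Poincar\'e inequality, $\|z\|/\sqrt N$ and the empirical averages of Lipschitz functions of $(z_i,G_i)$ have variance $O(1/N)$. So the empirical law of $(z_i,G_i)$ converges in probability, in the Wasserstein distance $\mathcal W_2$. We may append $(x_i,n_i')$, which is an $L^2$ limit of Lipschitz functions of $G_i$. Thus
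\begin{equation}\label{eq:W2}
\text{the empirical law of }(z_i^t,G_i,x_i,n_i')\text{ tends to the law of }(Z_t,G_1,x,n')\text{ in }\mathcal W_2,\text{ in probability.}
\end{equation}

\subsection{The TSR Algorithm}
Each $\varphi_t$ arising from TSR is an $L^2$ limit of functions allowed in a smooth iteration. To obtain these, take a compactly supported smooth approximation and subtract its projection on the constants and, for $t>1$, on the coordinates of $Z_{t-1}$. Then multiply by a matrix close to $I_p$ to restore the covariance.

The likelihood decreases with $|x-r|$. Chebyshev's association inequality therefore gives $\E[|x-r|^2\mid r]\le1+|r|^2$ for all $r$ and $\tau$. So the continuous functions $\hat x(r,\tau)$ and $V(r,\tau)$ have linear and quadratic growth in $r$, uniformly in $\tau$.

Return to the actual iterates of \eqref{eq:alg}. We claim that $\hat\tau_t\to\tau_t$ in probability and that, for each $\eps>0$, some smooth iteration $\tilde z$ satisfies $\|z^t-\tilde z^t\|\le\eps\sqrt N$ with probability tending to one. For $t=1$ this follows from the law of large numbers.

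The claim at $t$ implies \eqref{eq:W2} for $z^t$. By continuity and the growth bounds, both $\hat m_t$ and $N^{-1}\|\hat{\bm x}^t-\bm x\|^2$ then tend to $m(\tau_t)$ in probability. Since $m(\tau_t)<\tau_t$, the next step is well defined with probability tending to one, and $\hat\tau_{t+1}\to\tau_{t+1}$. For a smooth approximation $\tilde\varphi$ of $\varphi_{t+1}$ we likewise have, in probability,
\[
N^{-1}\|u^{t+1}-\tilde\varphi(z^t,G)\|^2\to\E|\varphi_{t+1}(Z_t,G_1)-\tilde\varphi(Z_t,G_1)|^2 .
\]
Finally, if $\tilde\varphi$ is used as the next function of the smooth iteration,
\[
\|z^{t+1}-\tilde z^{t+1}\|\le\|W\|\big(\|u^{t+1}-\tilde\varphi(z^t,G)\|+\operatorname{Lip}(\tilde\varphi)\,\|z^t-\tilde z^t\|\big).
\]
Choose $\tilde\varphi$ first, and then the smooth iteration up to time $t$. This proves the claim at $t+1$ and completes the proof of Proposition~\ref{pr:SE}.

\end{document}
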